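# BLOCKPULL: RATE-OPTIMAL DETERMINISTIC CERTIFICATES FOR SHAPLEY PULLBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor $F=f\circ p$ is usually explained in terms of the inputs of its encoder $p$. The PullSHAP error theorem bounds the distance between a pulled-back attribution and the input Shapley values by two structural terms and a numerical term. Neither structural term decreases with more computation. We remove this floor and determine the best possible deterministic rate.

Our method, BlockPull, partitions the features and pulls attribution back one block at a time. We prove that its structural error is controlled by interactions inside blocks alone. For heads with Lipschitz gradient, $M$ encoder probes certify an error, relative to total curvature, of order $1/\log M$ in $\ell_2$ and $\ell_\infty$, and of order $1/\sqrt{\log M}$ in $\ell_1$. The constants do not depend on the input or latent dimension. We prove matching lower bounds in every $\ell_s$ norm, even for adaptive methods that observe derivatives of all orders. Under the original hypotheses, we also replace the constant $4$ in the PullSHAP theorem by its optimal value $1/2$.

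## 1 Introduction

When a model consists of an encoder $p:\mathbb R^d\to\mathbb R^r$ and a head $f$, gradients carry attribution cheaply from the latent space back to the inputs. Shapley values, however, depend on $2^d$ hybrid inputs. Anonymous (2027, Theorem 4) quantifies this gap for the PullSHAP method:

$$|\widehat\phi_j-\phi_j^{\rm Sh}|\le 4L_f\mathcal K_p+\mathcal I_j(h)+\mathcal Q_j. \tag{1}$$

Here $L_f$ is the Lipschitz constant of the head, $\mathcal K_p$ is the total mixed curvature of the encoder, $\mathcal I_j(h)$ is a downstream allocation mismatch, and $\mathcal Q_j$ is quadrature error. Additional computation reduces only $\mathcal Q_j$, and no general bound on $\mathcal I_j(h)$ is given. We ask how small an error can be guaranteed, with no probability of failure, from a given number of encoder evaluations.

We split the features into $k$ blocks, placing strongly interacting features in *different* blocks, and combine PullSHAP calls on single blocks using Shapley weights. With at most $4^k$ encoder probes, this gives

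$$\|\widehat\phi-\phi^{\rm Sh}\|_2\le
\underbrace{\frac{5L_f\mathcal K_p}{2k}}_{\text{representation}}
+\underbrace{\frac{5\beta}{2k}\sum_{i<j}\lambda_i\lambda_j}_{\text{allocation}}
+\underbrace{\frac{\Gamma_+}{2k}}_{\text{numerics}}. \tag{2}$$

The number $\beta$ bounds the curvature of the head, $\lambda_j$ bounds the sensitivity of the encoder to feature $j$, and $\Gamma_+$ is the total curvature defined in Section 2. Unlike (1), this bound controls the whole vector, involves only derivative bounds, and tends to zero at a rate independent of $d$ and $r$.

**Contributions.** (i) For every coalition game, we bound the error of blockwise attribution by within-block interactions alone (Theorem 3). (ii) We derive an explicit pullback certificate with no error floor (Theorem 4 and Corollary 5). (iii) We show that its rate is optimal among deterministic methods in every $\ell_s$ norm (Theorem 1). (iv) For heads with only a Lipschitz bound, we find the sharp constant in (1) and remove the floor for Euclidean latent norms (Proposition 6). For general latent norms, we show that removing it takes exponentially many probes (Theorem 2).

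## 2 Problem Setup

Fix a baseline $x^0$ and an explicand $x$. Put $q(u)=p(x^0+u\odot(x-x^0))$ for $u\in[0,1]^d$, and $v(S)=f(q(\mathbf 1_S))-f(q(0))$. Write $\Delta_jv(S)=v(S\cup\{j\})-v(S\setminus\{j\})$. Let $S_t$ contain each feature independently with probability $t$. By Owen (1972), the Shapley value is

$$\phi^{\rm Sh}_j=\int_0^1\mathbb E\,\Delta_jv(S_t)\,dt. \tag{3}$$

**PullSHAP.** Let $a_j=\int_0^1\partial_jq(t\mathbf 1)\,dt$ and $h(u)=f(q(0)+\sum_ju_ja_j)$. Anonymous (2027) defines $\phi_j^{\rm Pull}=\int_0^1\partial_jh(t\mathbf 1)\,dt$. The term $\mathcal I_j(h)$ is its distance from the Shapley value of $j$ in the game $S\mapsto h(\mathbf 1_S)$, and $\mathcal Q_j$ is the error made in computing it.

**Derivative bounds.** Fix any norm on $\mathbb R^r$, with dual norm $\|\cdot\|_*$. Assume that $q$ is $C^2$, with

$$\|\partial_jq\|\le\lambda_j,\qquad \|\partial^2_{ij}q\|\le\kappa_{ij}=\kappa_{ji}\qquad\text{on }[0,1]^d.$$

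Assume that $f$ is $C^1$ with $\|\nabla f\|_*\le L_f$ on a convex set containing the image of $q$ and, when $h$ is used, the points $q(0)+\sum_{j\in S}a_j$. Except in Proposition 6, assume also that $\|\nabla f(z)-\nabla f(z')\|_*\le\beta\|z-z'\|$ on this set. The set can be taken compact, so every $C^2$ head has a finite $\beta$. Define

$$\gamma_{ij}=L_f\kappa_{ij}+\beta\lambda_i\lambda_j,\qquad
\mathcal K_p=\sum_{i<j}\kappa_{ij},\qquad
\Gamma=\sum_{i<j}\gamma_{ij},\qquad
\Gamma_+=\sum_{i\le j}\gamma_{ij}. \tag{4}$$

For a vector $y$, write $y(A)=\sum_{j\in A}y_j$. For a symmetric array such as $\gamma$ and disjoint sets $A,A'$, write

$$\gamma(A)=\sum_{i<j,\ i,j\in A}\gamma_{ij},\qquad \gamma(A,A')=\sum_{i\in A,\ j\in A'}\gamma_{ij}.$$

**Access model.** An *$M$-probe method* is a deterministic algorithm that knows $f$ and the bounds above. It adaptively chooses at most $M$ points of $[0,1]^d$ and receives the germ of $q$ at each, which includes all derivatives that exist there. A forward pass or a vector–Jacobian product (VJP) thus costs at most one probe.

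For $s\in[1,\infty]$, let $\mathcal R_s(M,d)$ be the infimum of those $\varepsilon$ for which some $M$-probe method guarantees $\|\widehat\phi-\phi^{\rm Sh}\|_s\le\varepsilon\Gamma_+$ on every instance with $d$ features. Set

$$\alpha_s=\min\{1,\ 3/2-1/s\}.$$

## 3 Why Certified Pullback Is Expensive

Anonymous (2027, Theorem 1) shows that the two endpoint germs do not determine the Shapley vector. We quantify what any $M$ adaptively chosen germs leave undetermined.

**Theorem 1 (Finite-Probe Lower Bound).** *There are absolute constants $c,C>0$ such that, for all $M\ge4$, $d\ge C\ln M$ and $s\in[1,\infty]$,*

$$\mathcal R_s(M,d)\ge c\,(\ln M)^{-\alpha_s}.$$

*This holds even for smooth scalar encoders and $f(z)=z$.*

*Proof idea.* A smoothed distance to the probes gives a cutoff that vanishes near every probe and equals one at most hybrid vertices. Its total curvature is $O(\log M)$. Multiplying it by a coordinate, or by a sigmoid of an alternating sum, hides a large Shapley vector. The proof is in Appendix A.

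The next result explains why the curvature of the head appears in (2).

**Theorem 2 (Barrier for Lipschitz Heads).** *There is an absolute constant $c>0$ with the following property. Let $M\ge4$ and $d\ge64\ln M$. There are a smooth head on $(\mathbb R^{2^d},\|\cdot\|_\infty)$ with $L_f=1$, and encoder bounds with $\mathcal K_p>0$, such that every $M$-probe method has*

$$|\widehat\phi_1-\phi_1^{\rm Sh}|\ge cL_f\mathcal K_p$$

*on some smooth encoder that obeys these bounds and has $\mathcal I_j(h)=0$ for all $j$.*

*Proof idea.* Give each unobserved vertex its own latent coordinate, and let the head take a soft maximum. In the full generality of (1), subexponentially many probes can therefore improve its first term only by a constant factor.

## 4 Within-Block Pullability

In this section $v$ is any real set function, and $\gamma$ is any symmetric array satisfying

$$|\Delta_i\Delta_jv(S)|\le\gamma_{ij}\qquad\text{for all }S\text{ and }i\ne j. \tag{5}$$

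Let $\mathcal B=(B_1,\dots,B_k)$ partition $[d]$ into nonempty blocks, and write $B_T=\bigcup_{c\in T}B_c$. Define

$$\Gamma_{\mathcal B}=\sum_b\gamma(B_b),\qquad
\|e\|_{\mathcal B}=\Big(\sum_b\Big(\sum_{j\in B_b}|e_j|\Big)^2\Big)^{1/2}.$$

Monotonicity of the $\ell_s$ norms and Hölder's inequality give

$$\|e\|_s\le k^{1-\alpha_s}\|e\|_{\mathcal B}. \tag{6}$$

**Allocation inside a block.** Let $B$ and $U$ be disjoint. Call $y\in\mathbb R^B$ *admissible over $U$* if, for all disjoint $A,R\subseteq B$,

$$\big|y(A)-[v(U\cup R\cup A)-v(U\cup R)]\big|\le\tfrac12\gamma(A,B\setminus A). \tag{7}$$

For each $b$ and $T\subseteq[k]\setminus\{b\}$, choose $y^{b,T}\in\mathbb R^{B_b}$ admissible over $B_T$. As in the coalitional value of Owen (1977), combine these vectors with Shapley weights:

$$\Phi_j=\sum_{T\subseteq[k]\setminus\{b\}}w_T\,y_j^{b,T}\quad(j\in B_b),\qquad
w_T=\frac{|T|!\,(k-1-|T|)!}{k!}. \tag{8}$$

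**Theorem 3 (Within-Block Pullability).** *The vector $\Phi$ sums to $v([d])-v(\varnothing)$, and*

$$\|\Phi-\phi^{\rm Sh}\|_{\mathcal B}\le\frac{\pi}{2\sqrt2}\Gamma_{\mathcal B}+\frac43\Big(\sum_b\gamma(B_b)^2\Big)^{1/2}\le\frac52\Gamma_{\mathcal B}. \tag{9}$$

*Moreover, for $j\in B_b$,*

$$|\Phi_j-\phi_j^{\rm Sh}|\le\frac12\gamma(\{j\},B_b\setminus\{j\})+\frac13\sum_{c\ne b}\min\{\gamma(B_c),\gamma(\{j\},B_c)\}\le\frac12\Gamma_{\mathcal B}. \tag{10}$$

Interactions between different blocks may be arbitrarily large without affecting (9).

*Proof idea.* Formula (3) samples features independently, while (8) samples whole blocks. Split each block according to the signs of its errors, and compare both laws with a third that samples the two parts independently. We move all blocks toward this law simultaneously. Along the way, Bessel's inequality bounds the effect of one block on all the others together, so no factor of $k$ appears. The proof is in Appendix B.

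**Games without derivatives.** Lemma B.3 shows that the average of the marginal-contribution vectors of one order of $B$ and its reverse is admissible. Theorem 3 therefore applies to any game, including tree and conditional-expectation games, using at most $2^kd$ coalition values. Averaging over all orders shows that (9) and (10) also bound the distance between the Owen value and the Shapley value.

## 5 BlockPull and Error Control

We return to $F=f\circ p$, with $\gamma$ given by (4). For disjoint $B$ and $U$, PullSHAP between the hybrid points $\mathbf 1_U$ and $\mathbf 1_{U\cup B}$ returns $y_j=\bar g^\top a_j^{U,B}$ for $j\in B$, where

$$a_j^{U,B}=\int_0^1\partial_jq(\mathbf 1_U+t\mathbf 1_B)\,dt,\qquad
\bar g=\int_0^1\nabla f\big((1-t)q(\mathbf 1_U)+tq(\mathbf 1_{U\cup B})\big)\,dt. \tag{11}$$

Let $\Phi$ be the combination (8) of these vectors. Algorithm 1 approximates it by the midpoint rule.

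> **Algorithm 1: BlockPull**
>
> **Input:** $q$, $f$, blocks $B_1,\dots,B_k$, and a node count $m$.
>
> 1. Set $\widehat\phi=0$ and $t_\ell=(\ell-\frac12)/m$ for $\ell\in[m]$. Compute $z^T=q(\mathbf 1_{B_T})$ for all $T\subseteq[k]$.
> 2. For each $b\in[k]$ and $T\subseteq[k]\setminus\{b\}$:
>    - Compute $\widehat g=\frac1m\sum_\ell\nabla f\big((1-t_\ell)z^T+t_\ell z^{T\cup\{b\}}\big)$.
>    - Compute $\widehat y=\frac1m\sum_\ell J_q(\mathbf 1_{B_T}+t_\ell\mathbf 1_{B_b})^\top\widehat g$.
>    - Add $w_T\widehat y_j$ to $\widehat\phi_j$ for each $j\in B_b$.
> 3. Return $\widehat\phi$.

**Cost.** The algorithm uses $2^k$ encoder values, $mk2^{k-1}$ encoder VJPs, and $mk2^{k-1}$ head gradients. With one block, $\Phi$ is PullSHAP. With singleton blocks, it is the Shapley vector.

**Theorem 4 (Block Pullback Error Bound).** *For every partition, $\Phi$ satisfies Theorem 3 with $\gamma_{ij}=L_f\kappa_{ij}+\beta\lambda_i\lambda_j$, and $\|\widehat\phi-\Phi\|_1\le\Gamma_+/(2m)$. In particular,*

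$$\|\widehat\phi-\phi^{\rm Sh}\|_{\mathcal B}\le\frac52\Gamma_{\mathcal B}+\frac{\Gamma_+}{2m},\qquad
\|\widehat\phi-\phi^{\rm Sh}\|_\infty\le\frac12\Gamma_{\mathcal B}+\frac{\Gamma_+}{2m}.$$

*Proof idea.* Every increment of $v$ is a latent displacement paired with an averaged head gradient. Comparing each factor with (11) proves admissibility. Both integrands in (11) are Lipschitz, which bounds the numerical error.

**Corollary 5 (Rate-Optimal Certificate).** *Let $k\ge1$ and $m=k$.*

*(a) A greedy partition into at most $k$ blocks has $\Gamma_{\mathcal B}\le\Gamma/k$. With this partition, Algorithm 1 uses at most $4^k$ probes, satisfies (2), and guarantees*

$$\|\widehat\phi-\phi^{\rm Sh}\|_s\le3\Gamma_+k^{-\alpha_s}\qquad\text{for all }s\in[1,\infty].$$

*Hence, for $M\ge4$ and $d\ge C\ln M$, with absolute implied constants,*

$$\boxed{\ \mathcal R_s(M,d)=\Theta\big((\ln M)^{-\min\{1,\ 3/2-1/s\}}\big).\ }$$

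*(b) For $d\ge2$, there are $\lceil6k\ln d\rceil$ partitions into at most $k$ blocks, depending only on $d$ and $k$, such that the average of their outputs has $\ell_s$ error at most $6\Gamma_+k^{-\alpha_s}$ on every instance.*

In high dimension, certifying error $\varepsilon\Gamma_+$ thus takes $2^{\Theta(1/\varepsilon)}$ probes in $\ell_2$ or $\ell_\infty$, and $2^{\Theta(1/\varepsilon^2)}$ probes in $\ell_1$. The rule in (b) can be run without knowing any derivative bounds.

Two further guarantees need no bound on $\beta$.

**Proposition 6 (Heads with Only a Lipschitz Bound).**

*(a) For every latent norm, PullSHAP satisfies*

$$|\widehat\phi_j-\phi_j^{\rm Sh}|\le\tfrac12L_f\mathcal K_p+\mathcal I_j(h)+\mathcal Q_j,$$

*and the constant $1/2$ cannot be reduced.*

*(b) Suppose that the latent norm is Euclidean, and put $\Lambda=\sum_j\lambda_j$. For every $k\ge1$, a partition into at most $2k$ blocks, computed from $\kappa$ and $\lambda$, gives*

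$$\|\Phi-\phi^{\rm Sh}\|_\infty\le L_f\Big(\frac{\mathcal K_p}{3k}+\frac{6\Lambda}{\sqrt k}\Big).$$

**Keeping the exact regimes of PullSHAP.** The term $\mathcal I_j(h)$ can vanish even when $\beta>0$. To retain this benefit, clip the PullSHAP value of feature $j$ to the interval certified by Theorem 4. That interval contains $\phi_j^{\rm Sh}$. The resulting error is therefore at most the smaller of the PullSHAP error and $\Gamma_{\mathcal B}+\Gamma_+/m$.

## 6 Exact Examples

These examples are calculations with exact integrals and linear heads.

**Two interacting towers.** Let $|B_1|=|B_2|=n$, $f(z)=z$, and $q(u)=(\sum_{i\in B_1}u_i^2)(\sum_{j\in B_2}u_j)$. Every Shapley value is $n/2$. PullSHAP returns $2n/3$ on $B_1$ and $n/3$ on $B_2$. Here $\mathcal K_p=2n^2$ but $\Gamma_{\mathcal B}=0$, so BlockPull is exact with four PullSHAP calls.

**Local encoders.** Suppose that each latent coordinate depends on at most $k$ consecutive inputs. Residue classes modulo $k$ give $\Gamma_{\mathcal B}=0$. Then $k2^{k-1}$ calls recover all Shapley values, whatever the input length.

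**Sharpness.** Take $f(z)=z$, $q(u)=u_1u_2(2u_3-1)$, and blocks $\{1,2\},\{3\}$. Then $\gamma_{12}=1$, $\Phi=(0,0,1)$ and $\phi^{\rm Sh}=(\frac16,\frac16,\frac23)$. The coefficient $1/3$ in (10) is attained at feature 3. The example in Appendix B.4 shows that the coefficient $1/2$ is also optimal.

## 7 Related Work

**Pullback and curvature bounds.** The problem, the atoms $a_j$, the quantities $\kappa_{ij}$ and the one-block rule are due to Anonymous (2027), who builds on integrated gradients (Sundararajan et al., 2017). The closest other curvature-based guarantee we know is that of SHEAR (Wang et al., 2022). It enumerates $k$ selected partners of each feature and bounds the error by mixed derivatives involving the omitted partners. When all pairs have equal curvature, this removes a fraction $k/(d-1)$ of the bound. At a comparable cost, Theorem 3 divides the $\ell_1$ bound by a multiple of $\sqrt k$ in every dimension.

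**Deterministic and randomized estimation.** Uribarri & Matakos (2026) determine, to leading order, the cost of exact Shapley values at bounded interaction order. They also express the errors of their rules through higher-order dividends. We do not restrict the interaction order, and our lower bounds cover approximation and derivative access. With the $O(d^2)$ budget of their order-four rules, Theorem 3 gives $\ell_1$ error $O(\Gamma/\sqrt{\log d})$. By Theorem 1, no deterministic rule with polynomially many evaluations has a better worst-case order.

Boetius et al. (2026) obtain provable bounds from the internals of a network, and Mohammadi et al. (2026) certify quadrature for product games. Both use information outside our access model. Sampling estimators (Musco & Witter, 2025; Li et al., 2026) converge polynomially in the budget, with probabilistic guarantees.

**Grouped attribution and proof techniques.** The two-level average (8) comes from Owen (1977). Grouped explainers usually put related features together (Jullum et al., 2021; Rashid et al., 2026). Our bound favors separating them, in the spirit of sparse Jacobian estimation (Curtis et al., 1974).

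Several ingredients of the proofs are known. The greedy partition is that of Sahni & Gonzalez (1976). Hashing coordinates into blocks and replacing block laws is a standard derandomization device (Meka & Zuckerman, 2013). Karakulev & Singh (2026) use orthogonality inside (3) to bound the Shapley vector of a bounded game. Lemma B.2 applies that idea along an interpolation between block laws. The lower bounds follow the smooth fooling-function method (Hinrichs et al., 2014), and logarithmic losses from smoothing also arise in optimization (Guzmán & Nemirovski, 2015). To our knowledge, inequality (9) and the matching rates of Corollary 5 are new.

## 8 Discussion and Limitations

The error floor of PullSHAP can be removed deterministically at a probe cost independent of dimension. That cost is exponential in the inverse accuracy, and Theorem 1 shows that this is unavoidable in the worst case. Sampling may be preferable when a small failure probability is acceptable.

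Reporting a numerical certificate requires valid values of $L_f,\beta,\lambda$ and $\kappa$. For feed-forward networks with smooth activations, the chain rule supplies them from the weights, but they may be loose. Our minimax rates are sharp up to absolute constants over all curvature arrays. We do not determine the optimal error for each fixed array, or for $d<C\ln M$. Theorem 2 uses an exponentially large latent space. We ran no experiments.

## A Proofs for the Lower Bounds

We identify sets with their indicator vectors. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/64]$ and one on $[1/32,\infty)$. The constants $C_1,C_2,C_3$ depend only on $\psi$, and $\delta_{ij}$ is the Kronecker delta.

**Lemma A.1 (Cutoff).** *Let $M\ge4$, $64\ln M\le\tau\le n$, and $u^1,\dots,u^M\in[0,1]^n$. There is a smooth $\rho:\mathbb R^n\to[0,1]$ that vanishes near every $u^\ell$ and satisfies, on the cube,*

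$$|\partial_i\rho|\le\frac{C_1}n,\qquad|\partial^2_{ij}\rho|\le C_1\Big(\frac\tau{n^2}+\frac{\delta_{ij}}n\Big).$$

*Call a vertex $X$ "far" if $\rho=1$ at $X$ and at all adjacent vertices, and $\|X-u^\ell\|_1\ge n/16$ for all $\ell$. If $t\in[1/4,3/4]$ and $X$ has independent Bernoulli($t$) coordinates, then $X$ is far with probability at least $3/4$.*

*Proof.* Put

$$G(u)=-\frac1\tau\ln\sum_{\ell=1}^M\exp\Big(-\frac\tau n\|u-u^\ell\|_2^2\Big),\qquad\rho=\psi\circ G.$$

Since $G(u)\le\min_\ell\|u-u^\ell\|_2^2/n$, the function $\rho$ vanishes near each $u^\ell$. Let $Y$ equal $u^\ell$ with probability proportional to the $\ell$th summand. Differentiation gives

$$\partial_iG=\frac2n(u_i-\mathbb EY_i),\qquad
\partial^2_{ij}G=\frac{2\delta_{ij}}n-\frac{4\tau}{n^2}\operatorname{Cov}(Y_i,Y_j).$$

On the cube, $|\partial_iG|\le2/n$ and $|\operatorname{Cov}(Y_i,Y_j)|\le1/4$. The chain rule gives the derivative bounds.

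For $y\in[0,1]$, we have $\mathbb E(X_i-y)^2\ge t(1-t)\ge3/16$. Also $e^{-a}\le1-a/2$ for $a\in[0,1]$. Independence and $\tau\le n$ give

$$\mathbb Ee^{-\tau G(X)}\le M\Big(1-\frac{3\tau}{32n}\Big)^n\le Me^{-3\tau/32}.$$

By Markov's inequality, $\Pr(G(X)<1/16)\le Me^{-\tau/32}\le1/M\le1/4$.

Suppose that $G(X)\ge1/16$. At adjacent vertices, $G\ge1/16-2/n\ge1/32$, because $n\ge64$. Moreover, $\|X-u^\ell\|_1\ge\|X-u^\ell\|_2^2\ge n/16$. Hence $X$ is far. ∎

### A.1 Proof of Theorem 1

Let $\tau$ be the least even integer that is at least $\max\{64\ln M,(120C_1)^2\}$. Choose $C$ so that $\tau\le C\ln M$ for all $M\ge4$. Let $n$ be even with $\tau\le n\le d$. Our encoders depend only on the first $n$ coordinates.

Set $C_2=3C_1+1$. Give the method the head $f(z)=z$, with $L_f=1$ and $\beta=0$, and the bounds

$$\lambda_j=C_2,\qquad\kappa_{ij}=C_2\Big(\frac\tau{n^2}+\frac{\delta_{ij}}n\Big)\qquad(i,j\le n).$$

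All other encoder bounds are zero. Then $\Gamma_+\le2C_2\tau$.

Run the method on $q\equiv0$, and apply Lemma A.1 to the first $n$ coordinates of its probes, adding arbitrary points if there are fewer than $M$. Suppose that $q$ obeys the bounds and vanishes near these probes. By induction on the probes, the method behaves identically on $0$, $q$ and $-q$. Its error on one of $\pm q$ is therefore at least $\|\phi^{\rm Sh}(q)\|_s$.

**Case $s\ge2$.** Take $n=\tau$ and $q(u)=u_1\rho(u)$. The product rule verifies the bounds, since $1/n=\tau/n^2$. The increment $\Delta_1q(X)=\rho(X\cup\{1\})$ is nonnegative, and it equals one when $X$ is far. By (3), $\phi_1^{\rm Sh}\ge\frac12\cdot\frac34$. The ratio of error to $\Gamma_+$ is at least $3/(16C_2\tau)$.

**Case $1\le s\le2$.** Put

$$\sigma_i=(-1)^i,\qquad Z(u)=\frac{\sqrt\tau}n\sum_{i\le n}\sigma_iu_i,\qquad\chi=\tanh Z,\qquad q=\rho\chi.$$

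We have $|\chi|\le1$, $|\partial_i\chi|\le\sqrt\tau/n$ and $|\partial^2_{ij}\chi|\le\tau/n^2$, so $q$ obeys the bounds. For $j\le n$,

$$\sigma_j\Delta_jq(X)=\rho(X\cup\{j\})\,\sigma_j\Delta_j\chi(X)+\sigma_j\chi(X\setminus\{j\})\,\Delta_j\rho(X).$$

The first term is nonnegative, and the second is at least $-C_1/n$.

The variable $Z(X)$ has mean zero and variance at most $1/4$. For $t\in[1/4,3/4]$, Chebyshev's inequality and Lemma A.1 show that, with probability at least $1/2$, the vertex $X$ is far and $|Z(X)|\le1$. On this event, $|Z|\le2$ along the $j$th edge at $X$. The first term is then at least $\operatorname{sech}^2(2)\sqrt\tau/n\ge\sqrt\tau/(15n)$. By (3),

$$\sigma_j\phi_j^{\rm Sh}\ge\frac{\sqrt\tau}{60n}-\frac{C_1}n\ge\frac{\sqrt\tau}{120n}.$$

The ratio of error to $\Gamma_+$ is therefore at least $n^{1/s-1}\tau^{-1/2}/(240C_2)$. Taking $n=\tau$ gives order $\tau^{1/s-3/2}$, as required. ∎

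**Remark (dense curvature).** For $s=1$ the last bound does not depend on $n$. It therefore persists when the curvature is spread evenly over arbitrarily many features.

### A.2 Proof of Theorem 2

Index the latent coordinates by $W\in\{0,1\}^d$, and set

$$f(z)=\frac1{2d}\ln\Big(2^{-d}\sum_We^{2dz_W}\Big).$$

Its gradient is a probability vector, so $L_f=1$. Also $f(0)=0$, $f\ge0$ on the nonnegative orthant, and $f(z)\ge\max_Wz_W-\frac12\ln2$.

Supply the bounds $\lambda_j=C_3$, $\kappa_{ij}=C_3/d$ if $1\in\{i,j\}$, and $\kappa_{ij}=C_3/d^2$ otherwise. Then $\mathcal K_p\le2C_3$. Run the method on the zero encoder, and apply Lemma A.1 with $n=\tau=d$.

Call $W$ *remote* if it is far and $d/16\le|W|\le15d/16$. For $t\in[1/4,3/4]$, Chebyshev's inequality shows that the size condition fails with probability at most $64/(9d)\le1/4$. Thus $X$ is remote with probability at least $1/2$.

On the cube, $\|u-W\|_1$ is affine in $u$. Define

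$$q_W(u)=u_1\big(1-\psi(\|u-W\|_1/d)\big)$$

for remote $W$, and $q_W=0$ otherwise. This encoder is smooth, and it obeys the bounds for a suitable $C_3$. A remote vertex has $\ell_1$ distance at least $d/16$ from every probe and from the diagonal of the cube. Hence $q$ vanishes near the probes and near the diagonal. The method returns the same output on $q$ and on $0$. For both encoders all atoms vanish, so $h$ is constant and $\mathcal I_j(h)=0$.

For the encoder $q$, we have $\Delta_1v(X)=f(q(X\cup\{1\}))\ge0$. If $X$ is remote, then $q_X(X\cup\{1\})=1$ because $1/d\le1/64$, so this increment is at least $1/2$. By (3), $\phi_1^{\rm Sh}\ge1/8$. On one of the two encoders, the error is at least $1/16\ge\mathcal K_p/(32C_3)$. ∎

## B Proofs for Pullability and the Certificates

### B.1 Two comparison lemmas

Assume (5), and let $V$ be the multilinear extension of $v$. Then $\partial_jV(t\mathbf 1)=\mathbb E\Delta_jv(S_t)$ and $\partial^2_{jj}V=0$. For $i\ne j$, the derivative $\partial^2_{ij}V$ is an average of second differences, so $|\partial^2_{ij}V|\le\gamma_{ij}$ on the cube.

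**Lemma B.1 (Tying Features).** *For pairwise disjoint $S,A,A'$ and $t\in[0,1]$,*

$$\big|V(\mathbf 1_S+t\mathbf 1_A)-(1-t)v(S)-tv(S\cup A)\big|\le t(1-t)\gamma(A), \tag{12}$$

$$\big|v(S\cup A\cup A')-v(S\cup A)-v(S\cup A')+v(S)\big|\le\gamma(A,A'). \tag{13}$$

*Proof.* The function $t\mapsto V(\mathbf 1_S+t\mathbf 1_A)$ has second derivative at most $2\gamma(A)$ in absolute value. The error bound for linear interpolation gives (12). For (13), telescope over the elements of $A$ and then over those of $A'$. This produces one second difference for each pair in $A\times A'$. ∎

Now split each block as $B_b=A_b\sqcup A_b'$, where one part may be empty. Let $P=\bigotimes_cP_c$ be a product law of subsets $R_c\subseteq B_c$, and write $R_{-b}=\bigcup_{c\ne b}R_c$. Define $H(P)\in\mathbb R^k$ by

$$H_b(P)=\mathbb E_P\big[v(R_{-b}\cup A_b)-v(R_{-b}\cup A_b')\big].$$

**Lemma B.2 (Simultaneous Replacement).** *Let $P$ and $\eta$ be product laws, and suppose that each $\eta_b$ gives probability at least $\theta>0$ to each of the outcomes $A_b$ and $A_b'$. For $S\subseteq[d]\setminus B_c$, put*

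$$E_c(S)=\sum_{R\subseteq B_c}\big(\eta_c(R)-P_c(R)\big)v(S\cup R).$$

*If $|E_c|\le\omega_c$ everywhere, then*

$$\|H(P)-H(\eta)\|_2\le2\sqrt{2/\theta}\,\sum_c\omega_c.$$

*Proof.* Let $P^\zeta$ be the product of the laws $P_c^\zeta=(1-\zeta)P_c+\zeta\eta_c$. For $\zeta\in(0,1]$, define

$$\xi_b=\frac{\mathbf 1\{R_b=A_b\}}{P_b^\zeta(A_b)}-\frac{\mathbf 1\{R_b=A_b'\}}{P_b^\zeta(A_b')}.$$

The outcomes $A_b$ and $A_b'$ are distinct because $B_b$ is nonempty. Under $P^\zeta$, the variables $\xi_b$ are independent, have mean zero, and satisfy

$$\mathbb E\xi_b^2=\frac1{P_b^\zeta(A_b)}+\frac1{P_b^\zeta(A_b')}\le\frac2{\zeta\theta}.$$

Multiplying a function by $\xi_b$ and averaging over $R_b$ gives the difference between its values at $A_b$ and $A_b'$. Differentiating the polynomial $H_b(P^\zeta)$ one factor at a time therefore gives

$$\frac d{d\zeta}H_b(P^\zeta)=\sum_{c\ne b}\mathbb E_{P^\zeta}\big[\xi_bE_c(R_{-c})\big].$$

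For fixed $c$, Bessel's inequality for the orthogonal family $(\xi_b)_{b\ne c}$ yields

$$\sum_{b\ne c}\big(\mathbb E[\xi_bE_c]\big)^2\le\frac2{\zeta\theta}\,\mathbb EE_c^2\le\frac{2\omega_c^2}{\zeta\theta}.$$

By the triangle inequality over $c$, the derivative of $H(P^\zeta)$ has Euclidean norm at most $\sqrt{2/(\zeta\theta)}\sum_c\omega_c$. Integrate over $\zeta\in(0,1]$. ∎

### B.2 Proof of Theorem 3

Taking $A=B_b$ in (7) gives $y^{b,T}(B_b)=v(B_T\cup B_b)-v(B_T)$. Thus $\Phi(B_b)$ is the Shapley value of $b$ in the game $T\mapsto v(B_T)$. Efficiency in that game proves the first claim.

Put $e=\Phi-\phi^{\rm Sh}$, $A_b=\{j\in B_b:e_j\ge0\}$ and $A_b'=B_b\setminus A_b$. For $t\in(0,1)$, let $\theta=t(1-t)$ and consider three laws on subsets of $B_b$:

- $\mu_b^t$ includes each feature independently with probability $t$.
- $\nu_b^t$ includes the whole block with probability $t$, and nothing otherwise.
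- $\eta_b^t$ includes each of the parts $A_b,A_b'$ independently with probability $t$.

Write $\mu^t,\nu^t,\eta^t$ for the corresponding products.

**Step 1: the block rule.** Since $w_T=\int_0^1t^{|T|}(1-t)^{k-1-|T|}dt$, formula (8) averages over backgrounds drawn from $\nu^t$ with $t$ uniform. Apply (7) with $R=\varnothing$ to $A_b$ and to $A_b'$. This gives

$$\Big|\Phi(A_b)-\Phi(A_b')-\int_0^1H_b(\nu^t)\,dt\Big|\le\gamma(A_b,A_b'). \tag{14}$$

**Step 2: the Shapley value.** Let $V_b$ be $V$ as a function of the coordinates in $B_b$, with all other coordinates fixed at $t$. Then $H_b(\mu^t)=V_b(\mathbf 1_{A_b})-V_b(\mathbf 1_{A_b'})$. Taylor's theorem gives

$$\big|V_b(u)-V_b(t\mathbf 1)-\nabla V_b(t\mathbf 1)^\top(u-t\mathbf 1)\big|\le\sum_{i<j,\ i,j\in B_b}\gamma_{ij}|u_i-t||u_j-t|.$$

Apply this at $\mathbf 1_{A_b}$ and $\mathbf 1_{A_b'}$, and subtract the expansions. A pair within one part contributes at most $(t^2+(1-t)^2)\gamma_{ij}$ to the remainder. A pair across the parts contributes at most $2t(1-t)\gamma_{ij}$. Integrating and using (3), we obtain

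$$\Big|\phi^{\rm Sh}(A_b)-\phi^{\rm Sh}(A_b')-\int_0^1H_b(\mu^t)\,dt\Big|\le\tfrac23\big(\gamma(A_b)+\gamma(A_b')\big)+\tfrac13\gamma(A_b,A_b'). \tag{15}$$

Since $\gamma(B_b)=\gamma(A_b)+\gamma(A_b')+\gamma(A_b,A_b')$, inequalities (14) and (15) imply

$$\sum_{j\in B_b}|e_j|=e(A_b)-e(A_b')\le\int_0^1|H_b(\nu^t)-H_b(\mu^t)|\,dt+\tfrac43\gamma(B_b). \tag{16}$$

**Step 3: changing the law.** The law $\eta_b^t$ gives probability at least $\theta$ to each of $A_b$ and $A_b'$. This remains true when one part is empty, since the two probabilities are then $t$ and $1-t$.

For $P=\mu^t$, apply (12) first to $A_c$ and then to $A_c'$, each time conditioning on the other features. Lemma B.2 then applies with $\omega_c=\theta(\gamma(A_c)+\gamma(A_c'))$.

For $P=\nu^t$, direct calculation gives

$$E_c(S)=\theta\big[v(S\cup A_c)+v(S\cup A_c')-v(S\cup B_c)-v(S)\big].$$

By (13), we may take $\omega_c=\theta\gamma(A_c,A_c')$. Adding the two comparisons with $\eta^t$ gives

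$$\|H(\nu^t)-H(\mu^t)\|_2\le2\sqrt{2t(1-t)}\,\Gamma_{\mathcal B}.$$

Take the Euclidean norm over $b$ in (16). Minkowski's inequality and $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$ give the first bound in (9). The second follows from $\pi/(2\sqrt2)+4/3<5/2$.

**Step 4: individual features.** Fix $j\in B_b$. In $\mathbb E\Delta_jv(S_t)$, replace $\mu_c^t$ by $\nu_c^t$ for one block $c\ne b$ at a time. Applying (12) to both terms of $\Delta_jv$ bounds each change by $2\theta\gamma(B_c)$.

Alternatively, couple the two laws of block $c$ independently. Each feature then differs with probability $2\theta$, so (5) bounds the same change by $2\theta\gamma(\{j\},B_c)$. Since $\int_0^12\theta\,dt=1/3$, these replacements account for the sum in (10).

After the replacements and integration in $t$, we have an average of increments $\Delta_jv(B_T\cup R)$ with $R\subseteq B_b\setminus\{j\}$, in which $T$ has weight $w_T$. By (7), each increment is within $\frac12\gamma(\{j\},B_b\setminus\{j\})$ of $y_j^{b,T}$. This proves (10). ∎

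**Lemma B.3 (Paired Orders).** *For any order of $B$, the average of its marginal-contribution vector over $U$ and that of the reverse order is admissible.*

*Proof.* Let $S_j\subseteq B$ be the set of predecessors of $j$ in either order. The increments $\Delta_jv(U\cup R\cup(S_j\cap A))$, summed over $j\in A$, telescope to $v(U\cup R\cup A)-v(U\cup R)$. Each differs from $\Delta_jv(U\cup S_j)$ by at most the sum of $\gamma_{ij}$ over those $i\in B\setminus A$ that lie in exactly one of $S_j$ and $R$. Every pair $j\in A$, $i\in B\setminus A$ is counted in exactly one of the two orders. Averaging proves (7). ∎

### B.3 Proofs of Theorem 4 and Corollary 5

**Step 1: admissibility.** Fix disjoint $U,B$ and disjoint $A,R\subseteq B$, and let $R'=B\setminus(A\cup R)$. Write $z_S=q(\mathbf 1_{U\cup S})$, so that $\|z_S-z_{S'}\|\le\lambda(S\triangle S')$. Put

$$D=z_{R\cup A}-z_R,\qquad g=\int_0^1\nabla f\big((1-t)z_R+tz_{R\cup A}\big)\,dt.$$

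Then $v(U\cup R\cup A)-v(U\cup R)=g^\top D$, and

$$D=\sum_{j\in A}\int_0^1\partial_jq(\mathbf 1_{U\cup R}+t\mathbf 1_A)\,dt.$$

The argument of $\partial_jq$ differs from $\mathbf 1_U+t\mathbf 1_B$ by $1-t$ on $R$ and by $t$ on $R'$, and agrees with it elsewhere. Hence

$$\Big\|D-\sum_{j\in A}a_j^{U,B}\Big\|\le\int_0^1\big[(1-t)\kappa(A,R)+t\kappa(A,R')\big]dt=\tfrac12\kappa(A,B\setminus A). \tag{17}$$

Comparing the two latent segments in the same way gives

$$\|g-\bar g\|_*\le\beta\int_0^1\big[(1-t)\lambda(R)+t\lambda(R')\big]dt=\tfrac12\beta\lambda(B\setminus A).$$

Since $\|\bar g\|_*\le L_f$ and $\|D\|\le\lambda(A)$, it follows that

$$|y(A)-g^\top D|\le\tfrac12L_f\kappa(A,B\setminus A)+\tfrac12\beta\lambda(A)\lambda(B\setminus A)=\tfrac12\gamma(A,B\setminus A).$$

This is (7). Applying it with $B=\{i,j\}$, $A=\{j\}$, and each of $R=\varnothing$ and $R=\{i\}$ also proves (5). Theorem 3 therefore applies.

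**Step 2: numerical error.** The $m$-node midpoint rule integrates an $L$-Lipschitz function on $[0,1]$ with error at most $L/(4m)$, in any norm. The two integrands in (11) have Lipschitz constants at most $\sum_{i\in B}\kappa_{ij}$ and $\beta\lambda(B)$. Using $\|\widehat g\|_*\le L_f$ and $\|a_j^{U,B}\|\le\lambda_j$, we get

$$|\widehat y_j-y_j|\le\frac1{4m}\Big(L_f\sum_{i\in B}\kappa_{ij}+\beta\lambda_j\lambda(B)\Big)=\frac1{4m}\sum_{i\in B}\gamma_{ij}.$$

For each block, the weights $w_T$ sum to one. Therefore

$$\|\widehat\phi-\Phi\|_1\le\frac{2\Gamma_{\mathcal B}+\sum_j\gamma_{jj}}{4m}\le\frac{\Gamma_+}{2m}.$$

The norm $\|\cdot\|_{\mathcal B}$ and all $\ell_s$ norms are dominated by the $\ell_1$ norm. This proves Theorem 4. ∎

**Proof of Corollary 5(a).** Process the features in order. Put $j$ into whichever of $k$ blocks minimizes the sum of $\gamma_{ij}$ over its current members $i$. This adds at most $\frac1k\sum_{i:\,i<j}\gamma_{ij}$ to $\Gamma_{\mathcal B}$, so $\Gamma_{\mathcal B}\le\Gamma/k$. Discard empty blocks. By (6), (9) and Theorem 4,

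$$\|\widehat\phi-\phi^{\rm Sh}\|_s\le\frac52\Gamma k^{-\alpha_s}+\frac{\Gamma_+}{2k}\le3\Gamma_+k^{-\alpha_s}.$$

For $s=2$, the first inequality is (2). The number of probes is at most $2^k(1+k^2/2)\le4^k$. Taking $k=\lfloor\log_4M\rfloor$ gives the upper bound on $\mathcal R_s$, and Theorem 1 gives the lower bound. ∎

**Proof of Corollary 5(b).** Draw $N=\lceil6k\ln d\rceil$ independent uniform $k$-colorings of $[d]$. The number of colorings in which a fixed pair shares a color is binomial with mean $N/k$. By the Chernoff bound, it exceeds $2N/k$ with probability at most $e^{-N/(3k)}\le d^{-2}$. A union bound shows that some family has no such pair.

For this family, the average of $\Gamma_{\mathcal B}$ is at most $2\Gamma/k$ for every nonnegative array $\gamma$. By convexity of norms, the averaged output has error at most $5\Gamma k^{-\alpha_s}+\Gamma_+/(2k)$. ∎

### B.4 Proof of Proposition 6

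**Part (a).** Inequality (17) does not use $\beta$. With $U=R=\varnothing$, $B=[d]$ and $A=S$, it gives

$$\big|v(S)-[h(\mathbf 1_S)-h(0)]\big|\le\tfrac12L_f\,\kappa(S,[d]\setminus S).$$

Let $S$ be the set of predecessors of $j$ in a uniformly random order. A pair containing $j$ is separated by exactly one of $S$ and $S\cup\{j\}$. Any other pair is separated by both with probability $1/3$, and otherwise by neither. The Shapley values of $j$ in the two games therefore differ by at most

$$L_f\Big(\tfrac12\kappa(\{j\},[d]\setminus\{j\})+\tfrac13\kappa([d]\setminus\{j\})\Big)\le\tfrac12L_f\mathcal K_p.$$

Adding $\mathcal I_j(h)$ and $\mathcal Q_j$ proves the bound.

For sharpness, take $d=2$, $f(z)=z$ and $q(u)=g(u_1-u_2)$, where $g(0)=g'(0)=0$ and $g''(y)=\tanh(y/\varepsilon)$. We may take $\mathcal K_p=1$. The gradient of $q$ vanishes on the diagonal, so $\widehat\phi=0$ and $\mathcal I_j(h)=\mathcal Q_j=0$. Since $g$ is odd, $\phi_1^{\rm Sh}=g(1)$, which tends to $1/2$ as $\varepsilon\downarrow0$.

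**Part (b).** For any partition, put

$$K_{\mathcal B}=\sum_c\kappa(B_c),\qquad\Lambda_{\mathcal B}^2=\sum_{c:\,|B_c|\ge2}\lambda(B_c)^2.$$

Fix $j\in B_b$ and $t$, and let $\theta=t(1-t)$. Fix the states of $B_b$ and of all singleton blocks, on which $\mu^t$ and $\nu^t$ agree. Let $Z=q(\mathbf 1_S)$, where the remaining blocks are drawn from either $\mu^t$ or $\nu^t$.

For every unit vector $a$, the set function $a^\top q(\mathbf 1_S)$ satisfies (5) with $\kappa$ in place of $\gamma$. Applying (12) block by block shows that the two means of $Z$ are within $\theta K_{\mathcal B}$ of each other.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Apply it to each coordinate of $Z$ and sum. Under either law, $\mathbb E\|Z-\mathbb EZ\|^2\le\theta\Lambda_{\mathcal B}^2$. The two values of $\mathbb Ef(Z)$ thus differ by at most $L_f(\theta K_{\mathcal B}+2\sqrt\theta\,\Lambda_{\mathcal B})$.

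Apply this to both terms of $\Delta_jv$ and integrate in $t$. Replacing $\mu_c^t$ by $\nu_c^t$ for all $c\ne b$ changes (3) by at most $L_f(K_{\mathcal B}/3+\pi\Lambda_{\mathcal B}/2)$.

If $B_b=\{j\}$, then $y_j^{b,T}=\Delta_jv(B_T)$ exactly. Otherwise, $y_j^{b,T}$ and every increment $\Delta_jv$ have absolute value at most $L_f\lambda_j\le L_f\Lambda_{\mathcal B}$. Since $\pi/2+2<4$, in both cases

$$|\Phi_j-\phi_j^{\rm Sh}|\le L_f\big(K_{\mathcal B}/3+4\Lambda_{\mathcal B}\big). \tag{18}$$

Start from the greedy $k$-block partition for $\kappa$, so that $K_{\mathcal B}\le\mathcal K_p/k$. Refinement preserves this inequality. Make each feature with $\lambda_j>\Lambda/k$ a singleton. Cut the rest of each block into pieces, closing a piece as soon as its $\lambda$-weight exceeds $\Lambda/k$.

There are at most $k$ heavy singletons and closed pieces in total, and at most $k$ leftover pieces. Every piece with two or more features has weight at most $2\Lambda/k$, so $\Lambda_{\mathcal B}^2\le2\Lambda^2/k$. Substituting in (18) and using $4\sqrt2<6$ completes the proof. ∎
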